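# Exact simulation of (reciprocal) Archimax copulas in arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mai (2022) gave an exact simulation algorithm for bivariate Archimax copulas and left dimensions $d\ge 3$ open. We solve this problem for every $d$, every stable tail dependence function $\ell$ and every $d$-monotone generator. As in the bivariate case, we assume that $\ell$ can be evaluated and that its spectral vector $Q$ and the radial variable of the generator can be simulated. The algorithm needs no derivatives, evaluates $\ell$ once, and draws on average at most $d(1+\log d)$ copies of $Q$. We prove two further results for exact algorithms that access $\ell$ only through evaluations and draws of $Q$. First, if the mean number of evaluations is bounded, our worst-case number of draws is optimal up to a factor $3+o(1)$ as $d\to\infty$. Second, evaluations can be avoided for all $\ell$ if and only if the radial variable has a strictly positive, lower semicontinuous density. The algorithm also carries over to $d$-variate reciprocal Archimax copulas whose generator and inverse radial survival function can be evaluated.

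**Keywords:** Archimax copula, stable tail dependence function, extremal function, exact simulation, Bernoulli factory

**MSC 2020:** 65C10, 60G70, 60G55, 62H05

## 1 Introduction

A $d$-variate copula is the distribution function of a random vector whose $d\ge2$ components are uniform on $[0,1]$. Archimax copulas form a family that contains both the Archimedean and the extreme-value copulas. They were introduced in [1] for $d=2$ and in [2] for general $d$, and their estimation is studied in [3]. They have the form

$$C_{\varphi,\ell}(u)=\varphi\circ\ell\big(\varphi^{-1}(u_1),\dots,\varphi^{-1}(u_d)\big),\qquad u\in[0,1]^d. \tag{1}$$

The parameter $\ell$ is a *stable tail dependence function*. This means that it has a Pickands representation

$$\ell(x)=d\,\mathbb E\Big[\max_{1\le j\le d}x_jQ_j\Big],\qquad x\in[0,\infty)^d, \tag{2}$$

where $Q$ takes values in the simplex $\Delta=\{q\in[0,1]^d:\|q\|_1=1\}$ and $\mathbb E[Q_j]=1/d$ for all $j$. The law $P_Q$ of the *spectral vector* $Q$ is determined by $\ell$, and $\|x\|_\infty\le\ell(x)\le\|x\|_1$.

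The parameter $\varphi$ is a $d$-monotone Archimedean generator, called simply a *generator* below. By [16], these are the functions

$$\varphi(x)=\mathbb E\big[(1-x/R_\varphi)_+^{d-1}\big],\qquad x\ge0,$$

with a *radial variable* $R_\varphi\in(0,\infty)$ that is unique in law. For special $\ell$, formula (1) can also define a copula when $\varphi$ is not $d$-monotone. We do not consider such pairs.

Simulation of (1) splits into a part that depends only on $\varphi$ and a part that depends only on $\ell$. Inequalities between vectors are meant component-wise.

**Theorem 1.1.** (Charpentier et al. [2]) *For every stable tail dependence function $\ell$ there is a random vector $S_\ell$ with*

$$\mathbb P(S_\ell>x)=(1-\ell(x))_+^{d-1},\qquad x\in[0,\infty)^d. \tag{3}$$

*If $\varphi$ is a generator and $R_\varphi$ is independent of $S_\ell$, then $X=R_\varphi S_\ell$ has survival function $\varphi\circ\ell$, and $(\varphi(X_1),\dots,\varphi(X_d))\sim C_{\varphi,\ell}$. For $\ell=\|\cdot\|_1$, the vector $S_\ell$ is uniform on $\Delta$.*

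Since $R_\varphi$ is univariate, the difficulty lies in $S_\ell$. For $d=2$, the method of [1] applies when the Pickands dependence function $A(z)=\ell(z,1-z)$ is twice continuously differentiable. Mai removed this smoothness condition by working with $Q$.

**Theorem 1.2.** (Mai [14, Theorem 2.2]) *Let $d=2$. Given $Q$, let $Z$ have a density on $(0,1)$ proportional to the derivative of $z\mp z(1-z)/A(z)$, with the minus sign for $z<Q_2$ and the plus sign otherwise. Let $V$ be uniform on $[0,1]$ and independent of $(Q,Z)$. Then*

$$S_\ell\sim\begin{cases}\big(\frac{V}{2Q_1},\frac{V}{2Q_2}\big),&\text{if }\ell\big(\frac{V}{2Q_1},\frac{V}{2Q_2}\big)<1,\\[1mm] (Z,1-Z)/A(Z),&\text{otherwise.}\end{cases}$$

In [14], the variable $Z$ is generated by rejection, with repeated evaluations of $A$ and $A'$. The extension to $d\ge3$ is posed there as an open problem.

To our knowledge, only the following partial solutions exist.

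- If $\varphi$ is a Laplace transform, $X$ is a scale mixture of a min-stable vector, so the algorithms of [6] apply; see [10]. This excludes negative association and does not yield $S_\ell$.
- The case $\ell=\|\cdot\|_p$ was solved by Mai and Wang [15]. They also point out that the approach of [2] through partial derivatives is infeasible for large $d$.
- For general $\ell$, Ng et al. [20] take the component-wise minimum of $d-1$ independent vectors $(V/Q_j)_j$, with $V$ uniform, and accept it if its $\ell$-value is at most one. This is not exact in general. By homogeneity of $\ell$, the output has no mass on $\{\ell=1\}$. For $\ell=\|\cdot\|_p$, however, the law (3) gives this set the mass $p^{1-d}$ [15].

We solve the problem in every dimension under the following assumptions. All three are also made in [14], whose additional assumption on $A'$ we do not need.

**Assumption 1.** (Evaluation of $\ell$) The value $\ell(x)$ can be computed for any given $x$.

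**Assumption 2.** (Simulation of $Q$) Independent copies of $Q$ can be drawn.

**Assumption 3.** (Simulation of $R_\varphi$) The radial variable can be simulated. This is needed only to pass from $S_\ell$ to $C_{\varphi,\ell}$.

The idea is as follows. A vector $Y$ with survival function $e^{-\ell}$ is the component-wise minimum of the points of a Poisson process. Let $K$ be the number of points that contribute to this minimum, and let $E_1,E_2,\dots$ be independent unit exponential variables. Our main result, Theorem 2.2, states that

$$S_\ell\sim\frac{Y}{\ell(Y)+E_1+\dots+E_{d-K}}.$$

Several ingredients are due to others. The Poisson representation is de Haan's [4], and the contributing points are the extremal functions of [7]. The stopping rule that produces $Y$, and its expected cost, are taken from [6], which builds on [21, 5]. Lemma 2.1 is an instance of the gamma-type results of stochastic geometry [18, 22], and a related mixture representation for smooth bivariate $\ell$ appears in [9]. Our contribution to Theorem 2.2 is the use of $K$ to remove the radial factor from $Y$.

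Section 2 proves the representation and states the algorithm, and Section 3 gives examples. Section 4 proves a lower bound on the number of draws of $Q$ and determines the generators for which Assumption 1 can be dropped. Section 5 treats reciprocal Archimax copulas, and Section 6 concludes.

## 2 Exact simulation of $S_\ell$ in terms of $Q$

We write $\mathrm{Gamma}(\alpha)$ for the gamma law with shape $\alpha$ and scale one. By convention, $\mathrm{Gamma}(0)=\delta_0$, $\mathrm{Beta}(\alpha,0)=\delta_1$, and $t/0=\infty$ for $t>0$. We use the following classical fact, for $\alpha>0$ and $\beta\ge0$.

**(BG)** If $G\sim\mathrm{Gamma}(\alpha)$ and $G'\sim\mathrm{Gamma}(\beta)$ are independent, then $G+G'\sim\mathrm{Gamma}(\alpha+\beta)$ and $G/(G+G')\sim\mathrm{Beta}(\alpha,\beta)$ are independent.

Let $T_1<T_2<\cdots$ be the arrival times of a Poisson process with rate $d$. Independently, let $Q^{(1)},Q^{(2)},\dots$ be iid copies of $Q$. Then $\Pi=\{(T_k,Q^{(k)})\}_{k\ge1}$ is a Poisson process on $(0,\infty)\times\Delta$ with intensity $d\cdot\mathrm dt\,P_Q(\mathrm dq)$. Define

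$$Y_j=\min_{k\ge1}\frac{T_k}{Q_j^{(k)}},\qquad j=1,\dots,d. \tag{4}$$

The minima are attained, because $T_k/Q^{(k)}_j\ge T_k\to\infty$. We have $Y>x$ if and only if $\Pi$ has no point in

$$\mathcal D(x)=\{(t,q):t\le\max_jx_jq_j\}.$$

By (2), this set has intensity $\ell(x)$, so $\mathbb P(Y>x)=e^{-\ell(x)}$. In particular, each $Y_j$ is unit exponential.

For $k\ne k'$, the ratio $T_k/T_{k'}$ has a density and is independent of the $Q^{(i)}$. Hence, almost surely, the minimum defining $Y_j$ is attained at exactly one index $I_j$. We call the points with indices $I_1,\dots,I_d$ *extremal* and put

$$K=\#\{I_1,\dots,I_d\}\in\{1,\dots,d\},\qquad \Theta=Y/\ell(Y).$$

We also need the Mecke equation [12, Theorem 4.4]. For a Poisson process $\Pi$ with $\sigma$-finite intensity $\lambda$ and measurable $F\ge0$, it reads

$$\mathbb E\sum_{z_1,\dots,z_k\in\Pi\ \text{distinct}}F\big(z_1,\dots,z_k,\Pi\setminus\{z_1,\dots,z_k\}\big)=\int\mathbb E[F(z_1,\dots,z_k,\Pi)]\,\lambda^{\otimes k}(\mathrm dz). \tag{5}$$

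**Lemma 2.1.** (Conditional gamma law) *Given $(K,\Theta)$, the variable $\ell(Y)$ has law $\mathrm{Gamma}(K)$.*

**Proof.** Fix $k\in\{1,\dots,d\}$. For $t\in(0,\infty)^k$ and $q=(q^1,\dots,q^k)\in\Delta^k$, define $y=y(t,q)$ by $y_j=\min_{i\le k}t_i/q^i_j$. Let $\mathcal E_k$ be the set of all $(t,q)$ such that each $y_j$ is finite and attained at exactly one $i$, and each $i$ attains at least one $y_j$. For $s>0$,

$$y(st,q)=s\,y(t,q),\qquad 1_{\mathcal E_k}(st,q)=1_{\mathcal E_k}(t,q). \tag{6}$$

Almost surely, a $k$-tuple $(t,q)$ of distinct points of $\Pi$ enumerates the extremal points if and only if it lies in $\mathcal E_k$ and no other point of $\Pi$ lies in $\mathcal D(y(t,q))$. There are $k!$ such tuples if $K=k$, and none otherwise. For measurable $f,g\ge0$, equation (5) therefore gives

$$\mathbb E\big[f(\ell(Y))g(\Theta)1_{\{K=k\}}\big]=\frac{d^k}{k!}\iint 1_{\mathcal E_k}(t,q)\,f(\ell(y))\,g\Big(\frac{y}{\ell(y)}\Big)e^{-\ell(y)}\,\mathrm dt\,P_Q^{\otimes k}(\mathrm dq).$$

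Write $t=su$ with $s=\|t\|_1$. Then $\mathrm dt=s^{k-1}\mathrm ds\,\mathrm du$, where $\mathrm du=\mathrm du_1\cdots\mathrm du_{k-1}$ (a unit point mass if $k=1$). For fixed $(u,q)\in\mathcal E_k$, substitute $r=s\,\ell(y(u,q))$. By (6) and Tonelli's theorem, the right-hand side becomes

$$c_k(g)\int_0^\infty f(r)\,r^{k-1}e^{-r}\,\mathrm dr,$$

where

$$c_k(g)=\frac{d^k}{k!}\iint_{\mathcal E_k} g\Big(\frac{y(u,q)}{\ell(y(u,q))}\Big)\,\ell(y(u,q))^{-k}\,\mathrm du\,P_Q^{\otimes k}(\mathrm dq)$$

does not depend on $f$. Taking $f\equiv1$ shows that $c_k(g)=\mathbb E[g(\Theta)1_{\{K=k\}}]/(k-1)!$, and the claim follows. $\square$

Lines 1–6 of the following algorithm are the spectral algorithm of [6], modified so that the minimizing indices are stored. Each call of SimulateExp returns a new unit exponential variable.

**Algorithm 1.** Simulation of $S_\ell$

```
1: Y ← (∞,…,∞);  k ← 0;  T ← SimulateExp / d
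2: while T < max{Y_1,…,Y_d} do
3:     k ← k + 1;  draw Q
4:     for every j with T/Q_j < Y_j:  Y_j ← T/Q_j;  I_j ← k
5:     T ← T + SimulateExp / d
6: end while
7: K ← number of distinct values among I_1,…,I_d
8: G ← sum of d − K calls of SimulateExp
9: return Y / (ℓ(Y) + G)
```

**Theorem 2.2.** (Exact simulation in arbitrary dimension) *Let $d\ge2$ and let $\ell$ be any $d$-variate stable tail dependence function.*

*(a) Let $E_1,E_2,\dots$ be iid unit exponential and independent of $\Pi$. Then*

$$S=\frac{Y}{\ell(Y)+E_1+\dots+E_{d-K}} \tag{7}$$

*has survival function (3). Moreover, $S=B\,\Theta$, where $B=\ell(S)$ has law $\mathrm{Beta}(K,d-K)$ given $(K,\Theta)$.*

*(b) Under Assumptions 1 and 2, Algorithm 1 stops almost surely and returns a vector with the law of $S_\ell$. It evaluates $\ell$ once, and its number $N$ of draws of $Q$ satisfies*

$$\mathbb E[N]=d\,\mathbb E\big[\max_jY_j\big]\le d\,(1+\log d).$$

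*(c) Let $\varphi$ be a generator. Under Assumptions 1–3, one run of Algorithm 1 with output $S$ and one independent draw of $R_\varphi$ give the exact sample $(\varphi(R_\varphi S_1),\dots,\varphi(R_\varphi S_d))$ from $C_{\varphi,\ell}$.*

**Proof.** (a) Let $\Lambda$ be the denominator in (7), so that $B=\ell(Y)/\Lambda$ and $S=B\Theta$. Condition on $(K,\Theta)$. By Lemma 2.1, $\ell(Y)$ and $E_1+\dots+E_{d-K}$ are then independent with laws $\mathrm{Gamma}(K)$ and $\mathrm{Gamma}(d-K)$. By (BG), $\Lambda\sim\mathrm{Gamma}(d)$ and $B\sim\mathrm{Beta}(K,d-K)$ are conditionally independent. The conditional law of $\Lambda$ does not depend on $(K,\Theta)$, so $\Lambda$ is independent of $(K,\Theta,B)$. Thus

$$Y=\Lambda S,\qquad\text{with }\Lambda\sim\mathrm{Gamma}(d)\text{ independent of }S.$$

Since $S\in(0,1]^d$, equation (3) holds at $x=0$. Fix $x\neq0$ and let

$$V_x=\ell(x)\min_{j:\,x_j>0}\frac{S_j}{x_j}.$$

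For $r\ge0$ we have $\mathbb P(\Lambda V_x>r)=\mathbb P(Y>rx/\ell(x))=e^{-r}$. If $V\sim\mathrm{Beta}(1,d-1)$ is independent of $\Lambda$, then $\Lambda V$ is unit exponential too, by (BG). Therefore

$$\mathbb E[\Lambda^{\mathrm is}]\,\mathbb E[V_x^{\mathrm is}]=\mathbb E[\Lambda^{\mathrm is}]\,\mathbb E[V^{\mathrm is}],\qquad s\in\mathbb R.$$

The factor $\mathbb E[\Lambda^{\mathrm is}]=\Gamma(d+\mathrm is)/\Gamma(d)$ never vanishes. So $\log V_x$ and $\log V$ have the same characteristic function, and

$$\mathbb P(S>x)=\mathbb P(V_x>\ell(x))=\mathbb P(V>\ell(x))=(1-\ell(x))_+^{d-1}.$$

(b) The identity for $\mathbb E[N]$ is [6, Proposition 4], and we include its short proof. Let $Y(t)$ be defined as in (4), using only the points with $T_k<t$, where $\min\emptyset=\infty$. Since $Y(t)$ is non-increasing in $t$, the $k$-th draw is made if and only if $T_k<\max_jY_j(T_k)$. A point with $T_k>t$ has $T_k/Q_j^{(k)}>t$ for all $j$. Hence, for fixed $t$, the events $\{Y_j(t)>t\}$ and $\{Y_j>t\}$ agree almost surely. By (5) with $k=1$,

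$$\mathbb E[N]=d\int_0^\infty\mathbb P\big(\max_jY_j>t\big)\,\mathrm dt\le d\int_0^\infty\min\{1,de^{-t}\}\,\mathrm dt=d(1+\log d).$$

In particular, the loop ends. At that moment all remaining ratios $T_k/Q^{(k)}_j$ are at least as large as all current minima. The stored values therefore equal $Y$ and $I_1,\dots,I_d$ almost surely, and the output is (7).

(c) This follows from (b) and Theorem 1.1. $\square$

For $d=2$, the events $\{K=1\}$ and $\{K=2\}$ correspond to the two cases of Theorem 1.2. Algorithm 1 then draws on average $4-2/\ell(1,1)\le3$ copies of $Q$ instead of one. In return, it needs neither $A'$ nor the auxiliary variable $Z$.

**Remark 2.3.** (Size-biased draws) Any method that produces $(Y,K)$ can replace lines 1–7. Suppose that for each $j$ we can draw from the size-biased law $d\,q_jP_Q(\mathrm dq)$. The extremal-functions algorithm of [6] then produces all extremal points from an expected number of exactly $d$ such draws [6, Theorem 2 and Proposition 4]. By (7), these draws and one evaluation of $\ell$ yield $S_\ell$.

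## 3 Examples for feasible $\ell$

### 3.1 $Q$ obtained by size-biasing

Many models are given as $\ell(x)=\mathbb E[\max_jx_jW_j]$, with a non-negative vector $W$ whose components have mean one. Let $J$ be uniform on $\{1,\dots,d\}$ and, given $J$, let $\tilde W$ have law $w_J\,\mathbb P(W\in\mathrm dw)$. Then $Q=\tilde W/\|\tilde W\|_1$ satisfies (2). This construction and the three samplers for $Q$ below are taken from [6].

**Example 3.1.** (Hüsler–Reiss family) Let $\zeta$ be centered normal with non-singular covariance matrix $\Sigma$, and let $W_j=\exp(\zeta_j-\Sigma_{jj}/2)$. We may take $\tilde W_j=W_j\exp(\Sigma_{jJ})$. The single evaluation of $\ell$ requires $d$ normal probabilities of dimension $d-1$. If $\ell(Y)$ is computed only with relative error $\delta<1$, then (7) shows that the output is an exact sample multiplied by a scalar between $(1+\delta)^{-1}$ and $(1-\delta)^{-1}$.

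**Example 3.2.** (Galambos family) For $\theta>0$, let

$$\ell(x)=\sum_{\emptyset\ne A\subset\{1,\dots,d\}}(-1)^{|A|+1}\Big(\sum_{j\in A}x_j^{-\theta}\Big)^{-1/\theta}.$$

Here $Q$ is proportional to $(G_j^{1/\theta})_j$. Given $J$, the $G_j$ are independent, with $G_J\sim\mathrm{Gamma}(1+1/\theta)$ and $G_j\sim\mathrm{Gamma}(1)$ for $j\ne J$.

**Example 3.3.** (Gumbel family) For $\ell=\|\cdot\|_p$ with $1<p<\infty$, the vector $Q$ is proportional to $(G_j^{-1/p})_j$. The $G_j$ are as before, except that $G_J\sim\mathrm{Gamma}(1-1/p)$. Mai and Wang [15] showed by a recursion that $\|S_\ell\|_p$ is a mixture of the laws $\mathrm{Beta}(k,d-k)$, $k=1,\dots,d$. Theorem 2.2 shows that $\ell(S_\ell)$ is such a mixture for every $\ell$, with weights $\mathbb P(K=k)$.

### 3.2 Finite-valued $Q$

Let $Q$ take the values $q^1,\dots,q^n$ with probabilities $\pi_1,\dots,\pi_n>0$, and put $w_{ij}=d\,\pi_iq^i_j$. Then $\ell(x)=\sum_i\max_jw_{ij}x_j$. Only the first arrival with mark $q^i$ can be extremal. These first arrival times are $\varepsilon_i/(d\,\pi_i)$ with iid unit exponential $\varepsilon_i$, so

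$$Y_j=\min_{i\le n}\frac{\varepsilon_i}{w_{ij}}. \tag{8}$$

Here $K$ is the number of indices $i$ that attain at least one of these minima. Thus (7) can be simulated with a deterministic bound of $O(nd)$ operations.

## 4 How many draws and evaluations are needed

Fix $d$ and a generator $\varphi$. A *sampler* is a procedure that knows $d$ and $\varphi$, has its own source of randomness $\xi$, and learns about $\ell$ only through two kinds of requests:

- a *draw* returns a new independent copy of $Q$;
- an *evaluation* returns $\ell(x)$ at a point $x$ chosen by the sampler.

The next request, the decision to stop and the output are Borel functions of $\xi$ and the previous answers. No other limit is placed on computation.

A sampler is *exact* if, for every $\ell$, it stops almost surely and its output $X$ has survival function $\varphi\circ\ell$. This is equivalent to sampling $C_{\varphi,\ell}$, by applying $\varphi$ or $\varphi^{-1}$ to each component. Theorem 2.2 provides an exact sampler with one evaluation.

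### 4.1 A lower bound on the number of draws

We use a family of functions $\ell$ with $\lfloor d/3\rfloor$ parameters, all of which can be read off one sample up to finitely many choices. The next lemma says that each request reveals at most one parameter.

**Lemma 4.1.** (Adaptive linear measurements) *Let $\mathcal A\subset\mathbb R^n$ be an affine subspace of dimension greater than $r\ge0$. Given arbitrary maps $v_i:\mathbb R^{i-1}\to\mathbb R^n$, define recursively*

$$y_i(a)=\big\langle v_i(y_1(a),\dots,y_{i-1}(a)),\,a\big\rangle,\qquad i=1,\dots,r.$$

*If $(y_1,\dots,y_r)$ is injective on a Borel set $\mathcal B\subset\mathcal A$, then $\mathcal B$ is a Lebesgue null set in $\mathcal A$.*

**Proof.** We use induction on $r$. For $r=0$, the set $\mathcal B$ has at most one point. For $r\ge1$, the map $y_1$ is linear. If it is constant on $\mathcal A$, we discard it and apply the induction hypothesis. Otherwise, each level set $\mathcal A\cap\{y_1=c\}$ has dimension greater than $r-1$, and $\mathcal B\cap\{y_1=c\}$ is null in it by the induction hypothesis. Fubini's theorem completes the proof. $\square$

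**Theorem 4.2.** (Lower bound) *Let $d\ge3$, let $\varphi$ be any generator, and let $0\le m<\infty$. Suppose that an exact sampler makes on average at most $m$ evaluations for every $\ell$. Then there is an $\ell$ for which its expected number of draws is at least*

$$\frac d3\,\log\frac{d}{6m+3}.$$

For bounded $m$, and more generally for $m\le d^{o(1)}$, this is $(1/3-o(1))\,d\log d$. Among such samplers, Algorithm 1 is therefore worst-case optimal up to a factor $3+o(1)$. The bound does not apply to Remark 2.3, which uses a stronger kind of request.

**Proof.** Let $n=\lfloor d/3\rfloor$. For $a\in(0,1)^n$, put

$$\ell_a(x)=\sum_{i=1}^n\Big(\max\{x_{3i-2},a_ix_{3i}\}+\max\{x_{3i-1},(1-a_i)x_{3i}\}\Big)+\sum_{j>3n}x_j .$$

The associated $Q$ is obtained as follows, where $e_j$ denotes the $j$-th unit vector. Choose a *label* that equals each $i\in\{1,\dots,n\}$ with probability $3/d$, and equals $0$ otherwise. For label $i\ge1$, let

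$$Q=\frac{e_{3i-2}+a_ie_{3i}}{1+a_i}\ \text{ with probability }\frac{1+a_i}3,\qquad Q=\frac{e_{3i-1}+(1-a_i)e_{3i}}{2-a_i}\ \text{ otherwise.}$$

For label $0$, let $Q$ be uniform on $\{e_j:j>3n\}$. The law of the label does not depend on $a$.

By (8), $Y_{3i}=\min\{Y_{3i-2}/a_i,\,Y_{3i-1}/(1-a_i)\}$. By Theorem 2.2, the target law is that of a positive random multiple of $Y$. So the output of the sampler satisfies, almost surely,

$$a_i=\frac{X_{3i-2}}{X_{3i}}\quad\text{or}\quad a_i=1-\frac{X_{3i-1}}{X_{3i}},\qquad i=1,\dots,n. \tag{9}$$

Generate each draw from a label and an auxiliary uniform variable, and let $\omega$ collect $\xi$ and all these variables. Let $a$ be uniform on $(0,1)^n$ and independent of $\omega$. Denote by $N$ and $M$ the numbers of draws and evaluations. Let $U_k$ be the number of labels in $\{1,\dots,n\}$ that do not occur among the first $k$ labels.

*Step 1: $U_N\le M$ almost surely.* Fix $\omega$, and consider those $a$ for which the sampler stops and (9) holds. Partition them into countably many Borel sets according to the following data:

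- the finite sequence of request types;
- for each evaluation and each of the $2n$ maxima in $\ell_a$, the first argument that attains it;
- for each $i$, the first alternative in (9) that holds.

On one such set $\mathcal B$, the numbers $M$ and $U_N$ are constant. The answer to an evaluation at $x$ equals $b+\langle v,a\rangle$, where $b$ and $v$ are determined by $x$ and the data defining $\mathcal B$. The point $x$ is in turn determined by the previous answers. The answer to a draw with label $i\ge1$ is determined by $a_i$, and the answer to a draw with label $0$ does not depend on $a$.

Consequently, on $\mathcal B$ all answers are determined by $r=M+n-U_N$ adaptive linear measurements of $a$: one for each evaluation, and one for each distinct non-zero label. The answers determine $X$, and $X$ determines $a\in\mathcal B$ through (9). If $U_N>M$, then $r<n$, and $\mathcal B$ is null by Lemma 4.1. Integrating over $\omega$ proves Step 1.

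*Step 2: collecting labels.* Let $H(u)=\sum_{i=1}^u1/i$, so that $\log(u+1)\le H(u)\le\log(2u+1)$. Condition on $a$, $\xi$ and the variables generating the first $k-1$ draws. These determine $U_{k-1}$ and the event $\{N\ge k\}$. If $U_{k-1}\ge1$, the difference $H(U_{k-1})-H(U_k)$ equals $1/U_{k-1}$ with conditional probability $3U_{k-1}/d$. In all other cases it is zero. Hence

$$H(n)-\mathbb E[H(U_N)]=\sum_{k\ge1}\mathbb E\big[1_{\{N\ge k\}}\big(H(U_{k-1})-H(U_k)\big)\big]\le\frac3d\,\mathbb E[N].$$

Step 1 and Jensen's inequality give $\mathbb E[H(U_N)]\le\log(2m+1)$. Also, $H(n)\ge\log(n+1)\ge\log(d/3)$. The claimed bound thus holds on average over $a$, and therefore for some $a$. $\square$

### 4.2 When the evaluation of $\ell$ can be avoided

For Laplace transforms $\varphi$, it is known that draws of $Q$ suffice [6, 10]. We now find all generators with this property. We use the following case of the theorem of Keane and O'Brien [11]; see also [19].

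**(KO)** Let $I\subset(0,1)$ be a compact interval and let $\chi:I\to(0,1)$ be continuous. There is a procedure that, for every unknown $p\in I$, turns an almost surely finite number of iid $\mathrm{Bernoulli}(p)$ variables into a $\mathrm{Bernoulli}(\chi(p))$ variable.

The necessity proof below expands the output law over finite sequences of answers. This is a standard device from the same literature.

**Theorem 4.3.** (Sampling from $Q$ alone) *Let $d\ge2$ and let $\varphi$ be a generator. An exact sampler that makes no evaluations exists if and only if $R_\varphi$ has a lower semicontinuous Lebesgue density $f:(0,\infty)\to(0,\infty]$.*

**Proof.** *Sufficiency.* Run lines 1–7 of Algorithm 1, put $\vartheta=Y/\|Y\|_\infty$, and draw $B\sim\mathrm{Beta}(K,d-K)$. Note that $\Theta=\vartheta/\ell(\vartheta)$. By Theorems 1.1 and 2.2(a), the vector $e^{Z}B\vartheta$ has the target law, provided that, given $(K,\vartheta,B)$,

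$$Z\sim\log R_\varphi-c,\qquad\text{where } c=\log\ell(\vartheta)\in[0,\log d]. \tag{10}$$

The number $c$ is unknown to the sampler. However, for a new draw $Q$ and an independent uniform $V$, the indicator of $\{2V\le\max_j\vartheta_jQ_j\}$ is Bernoulli with parameter $e^c/(2d)\in[1/(2d),1/2]$. By (KO), we can therefore simulate a $\mathrm{Bernoulli}(\chi(c))$ variable for any continuous $\chi:[0,\log d]\to(0,1)$.

The density $g(s)=e^sf(e^s)$ of $\log R_\varphi$ is positive and lower semicontinuous. The functions

$$g_n(s)=\inf_{u\in\mathbb R}\{g(u)+n|u-s|\},\qquad n\ge1,$$

are finite and $n$-Lipschitz, and they increase point-wise to $g$. They are positive, because $g$ has a positive infimum on each compact set.

For a dyadic interval $J=[i2^{-n},(i+1)2^{-n})$ with $i\in\mathbb Z$ and $n\ge1$, put

$$b_J(c)=(1-2^{-n})\inf_{s\in J}g_n(s+c),\qquad w_J(c)=|J|\,\big(b_J(c)-b_{J'}(c)\big).$$

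Here $J'\supset J$ is the dyadic interval of twice the length, and $b_{J'}=0$ if $|J'|=1$. Each $w_J$ is continuous. It is also strictly positive: in passing from $J'$ to $J$, the positive infimum does not decrease and the prefactor strictly increases.

If $s\in J$ and $|J|=2^{-n}$, then

$$(1-2^{-n})\big(g_n(s+c)-n2^{-n}\big)\le b_J(c)\le g(s+c).$$

So $b_J(c)\uparrow g(s+c)$ along the dyadic intervals containing $s$. Telescoping gives

$$g(s+c)=\sum_Jw_J(c)\,\frac{1_J(s)}{|J|},$$

and integration in $s$ gives $\sum_Jw_J(c)=1$.

Enumerate the intervals as $J_1,J_2,\dots$. The functions $\chi_i=w_{J_i}/(1-\sum_{k<i}w_{J_k})$ are continuous with values in $(0,1)$. Simulate independent $\mathrm{Bernoulli}(\chi_i(c))$ variables for $i=1,2,\dots$ until the first success. It occurs at $i$ with probability $w_{J_i}(c)$, so the procedure stops almost surely. A uniform point $Z$ in the selected interval has density $g(\cdot+c)$, as required in (10).

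*Necessity.* For $\epsilon\in(0,1)$, let $\ell_\epsilon=(1-\epsilon)\|\cdot\|_1+\epsilon\|\cdot\|_\infty$. The associated $Q$ equals each $e_j$ with probability $(1-\epsilon)/d$, and equals $(1/d,\dots,1/d)$ with probability $\epsilon$.

For a finite word $w$ in these $d+1$ values, let $p_w(\epsilon)$ be the probability that the first $|w|$ draws spell $w$. This is a continuous, strictly positive function of $\epsilon$. Let $\nu_w(A)$ be the probability that the sampler, when given the answers $w$, stops after exactly $|w|$ draws with output in $A$. The measure $\nu_w$ does not depend on $\epsilon$. By exactness, the law $\mu_\epsilon$ with survival function $\varphi\circ\ell_\epsilon$ satisfies

$$\mu_\epsilon=\sum_wp_w(\epsilon)\,\nu_w. \tag{11}$$

In particular, all $\mu_\epsilon$ have the same null sets.

On the open cone $\mathcal C=\{x\in(0,\infty)^d:x_1>x_j\text{ for all }j\ge2\}$, the function $\ell_\epsilon$ agrees with the linear map

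$$L_\epsilon(x)=x_1+(1-\epsilon)(x_2+\dots+x_d).$$

Let $D$ be uniform on $\Delta$ and independent of $R_\varphi$. By Theorem 1.1, the vector

$$X^\epsilon=R_\varphi\Big(D_1,\frac{D_2}{1-\epsilon},\dots,\frac{D_d}{1-\epsilon}\Big)$$

has survival function $\varphi\circ L_\epsilon$. Its law and $\mu_\epsilon$ give the same mass to every box $(x,y]$ with closure in $\mathcal C$. Hence the two laws agree on $\mathcal C$.

*Step 1: $R_\varphi$ has a density.* Let $\mathcal N\subset(0,\infty)$ be a Borel set of Lebesgue measure zero, and let $A=\{x\in\mathcal C:L_{1/2}(x)\in\mathcal N\}$. Almost surely, the map

$$\epsilon\mapsto L_{1/2}(X^\epsilon)=R_\varphi\Big(D_1+\frac{1-D_1}{2(1-\epsilon)}\Big)$$

is a diffeomorphism onto an interval. Fubini's theorem gives $\int_0^1\mu_\epsilon(A)\,\mathrm d\epsilon=0$. By (11), it follows that $\mu_{1/2}(A)=0$.

On the other hand, $L_{1/2}(X^{1/2})=R_\varphi$, so

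$$\mu_{1/2}(A)=\mathbb P(R_\varphi\in\mathcal N)\;\mathbb P(D_1>2D_j\text{ for all }j\ge2).$$

The last factor is positive. Hence $\mathbb P(R_\varphi\in\mathcal N)=0$, and $R_\varphi$ has a density $f_0$.

*Step 2: local versions of the density.* Put $h(r)=(d-1)!\,r^{1-d}f_0(r)$. The vector $R_\varphi D$ has density $h(\|x\|_1)$, so $X^\epsilon$ has density $(1-\epsilon)^{d-1}h(L_\epsilon(x))$. By (11), each $\nu_w$ has a density $k_w:\mathcal C\to[0,\infty)$ on $\mathcal C$. By Fubini's theorem, there is a set $\mathcal C_0$ of full Lebesgue measure in $\mathcal C$ such that, for each $x\in\mathcal C_0$,

$$h(L_\epsilon(x))=(1-\epsilon)^{1-d}\sum_wp_w(\epsilon)\,k_w(x)\qquad\text{for almost all }\epsilon\in(0,1).$$

As a function of $\epsilon$, the right-hand side is lower semicontinuous. It is either identically zero or everywhere positive. The map $\epsilon\mapsto L_\epsilon(x)$ is an affine bijection from $(0,1)$ onto $I_x=(x_1,\|x\|_1)$. Thus $h$ agrees almost everywhere on $I_x$ with a lower semicontinuous function $h_x:I_x\to[0,\infty]$ that is either identically zero or everywhere positive.

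*Step 3: a global version.* Since $\mathcal C_0$ is dense in $\mathcal C$, the open intervals $I_x$, $x\in\mathcal C_0$, cover $(0,\infty)$. An interval with $h_x\equiv0$ cannot meet one with $h_x>0$. As $(0,\infty)$ is connected and $h$ does not vanish almost everywhere, all $h_x$ are positive.

Choose a countable subcover $(I_{x_i})_i$ and extend each $h_{x_i}$ by zero, which preserves lower semicontinuity. Then $\tilde h=\sup_ih_{x_i}$ is positive, lower semicontinuous and almost everywhere equal to $h$. The function $f(r)=r^{d-1}\tilde h(r)/(d-1)!$ is the required density. $\square$

Theorems 2.2 and 4.3 determine, for every generator, the least number of evaluations that an exact sampler must be allowed. It is zero under the condition of Theorem 4.3, and one otherwise. In particular, it is one whenever $\varphi$ has a zero, since $R_\varphi$ is then bounded. This includes the simulation of $S_\ell$ itself.

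We claim no bound on the expected cost of the general sampler in the sufficiency proof. For a large class of generators there is a simpler one.

**Example 4.4.** (Gamma mixtures) Let $R_\varphi\sim WG$, where $(W,\beta)$ is a random pair in $(0,\infty)^2$ and $G\sim\mathrm{Gamma}(\beta)$ given $(W,\beta)$. The factor $e^Z$ in (10) can be simulated as follows.

- Draw $(W,\beta)$ and put $n=\lceil\beta\rceil$.
- Run a Poisson process with rate $d$. At each arrival, draw $Q$ and keep the arrival with probability $\max_j\vartheta_jQ_j$.
- Multiply the time of the $n$-th kept arrival by $W$ and by an independent $\mathrm{Beta}(\beta,n-\beta)$ variable.

The kept arrivals form a Poisson process with rate $\ell(\vartheta)$. By (BG), the result therefore has the law of $R_\varphi/\ell(\vartheta)$. Given $\beta$ and $\vartheta$, this takes on average $nd/\ell(\vartheta)\le nd$ draws. The complete sampler thus makes no evaluation and, on average, at most $d(2+\log d+\mathbb E[\beta])$ draws.

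The choice $W=1$ with constant $\beta$ gives the gamma-simplex generators of [17]. For $\beta>d$ these are not Laplace transforms. Indeed, the radial variable of a Laplace transform has an independent $\mathrm{Gamma}(d)$ factor, whereas the variance of $\log G$ is strictly decreasing in $\beta$.

## 5 Multivariate reciprocal Archimax copulas

Reciprocal Archimedean copulas were introduced in [8] and simulated in [13]. The method of [13] was carried over to $\ell=\|\cdot\|_p$ in [15] and to all bivariate $\ell$ in [14]. It requires only a sampler for $S_\ell$, so Theorem 2.2 makes it available in general.

Let $\nu$ be an infinite measure on $(0,\infty)$ whose survival function $G_\nu(r)=\nu((r,\infty))$ is finite for all $r>0$. Put

$$G_\nu^{-1}(t)=\inf\{r>0:G_\nu(r)\le t\},\qquad \psi(x)=\int(1-x/r)_+^{d-1}\,\nu(\mathrm dr),\qquad t,x>0 .$$

The function $\psi$ is continuous and non-increasing, with $\psi(0+)=\infty$ and $\psi(\infty)=0$. Let $x_A$ denote the vector $x$ with the components outside $A$ set to zero. The *reciprocal Archimax copula* with parameters $(\psi,\ell)$ is the copula of

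$$F(x)=\exp\Big(\sum_{\emptyset\ne A\subset\{1,\dots,d\}}(-1)^{|A|}\,\psi(\ell(x_A))\Big),\qquad x\in(0,\infty)^d.$$

The proof below shows that $F$ is a distribution function. For $d=2$, this is the family considered in [14].

**Assumption 4.** (Reciprocal case) The functions $\psi$ and $G_\nu^{-1}$ can be evaluated.

**Algorithm 2.** Simulation of a reciprocal Archimax copula

```
1: Z ← (0,…,0);  T ← SimulateExp;  η ← G_ν^{-1}(T)
2: while η > min{Z_1,…,Z_d} do
3:     simulate S by Algorithm 1
4:     Z_j ← max{Z_j, η S_j} for j = 1,…,d
5:     T ← T + SimulateExp;  η ← G_ν^{-1}(T)
6: end while
7: return (exp(−ψ(Z_1)),…,exp(−ψ(Z_d)))
```

**Corollary 5.1.** (Exact simulation in the reciprocal case) *Let $d\ge2$, let $\ell$ be any stable tail dependence function, and let $\nu$ be as above. Under Assumptions 1, 2 and 4, Algorithm 2 stops almost surely and returns an exact sample from the reciprocal Archimax copula with parameters $(\psi,\ell)$.*

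**Proof.** Let $\eta_1\ge\eta_2\ge\cdots$ be the images under $G_\nu^{-1}$ of the arrival times of a unit rate Poisson process. Since $G_\nu^{-1}(t)>r$ if and only if $t<G_\nu(r)$, they form a Poisson process with intensity $\nu$. They are positive and tend to zero.

With independent copies $S^{(k)}$ of $S_\ell$, the points $\eta_kS^{(k)}$ form a Poisson process on $(0,\infty)^d$. By (3), its intensity $\mu$ satisfies

$$\mu(\{z:z>x\})=\int(1-\ell(x)/r)_+^{d-1}\,\nu(\mathrm dr)=\psi(\ell(x)),\qquad x\in[0,\infty)^d\setminus\{0\}.$$

The component-wise supremum $Z$ of these points has distribution function $\exp(-\mu(\{z:z\not\le x\}))$. By inclusion–exclusion, this equals $F(x)$. The margins are $e^{-\psi}$, which is continuous.

The running maxima are positive after the first step, and $\eta_k\to0$, so the loop ends. Since $S^{(k)}\in(0,1]^d$, the omitted points cannot increase any component. The algorithm therefore computes $Z$, and line 7 transforms its margins to uniform ones. $\square$

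## 6 Conclusion and outlook

Counting the extremal points of a min-stable vector turns it into a sample of $S_\ell$. Under Assumptions 1–3, this gives exact simulation of Archimax copulas with $d$-monotone generator in every dimension, which solves the problem posed in [14]. For samplers that access $\ell$ only through draws and evaluations, we determined when the single evaluation is necessary. We also showed that such samplers need order $d\log d$ draws in the worst case if their mean number of evaluations is bounded.

Two questions remain. The best constant in front of $d\log d$ lies between $1/3$ and $1$, and we have not determined it. We also do not know exactly which generators admit a sampler with no evaluations and a finite expected number of draws.
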